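# What Per-Step Information Certifies in Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** A batch reinforcement learning algorithm outputs one value function per step. Suppose that each of them, taken alone, carries little information about the data, and that the empirical Bellman loss is small. We determine how good the greedy policy must then be. The Bellman loss need not generalize, even when every value function is independent of the data, but a guarantee for the policy survives. With $A$ actions, horizon $H$, concentrability $C\ge 2A$, zero per-step information and training loss $\epsilon$, the worst-case suboptimality is, up to universal constants,

$$\min\Big\{H,\ \sqrt{\min\{H,\log_A C\}\,H\,C\,A^{H-1}\,\epsilon}\Big\}.$$

The upper bound extends to positive mutual or conditional mutual information, with an optimal coefficient, and has a high-probability version. For policy evaluation, the same hypotheses give a bound polynomial in $H$.

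**Keywords:** reinforcement learning; generalization; mutual information; overestimation; optimal transport

## 1. Introduction

A hypothesis that reveals little about its training set cannot overfit a bounded loss. This principle underlies the generalization bounds based on mutual information [1,2] and conditional mutual information (CMI) [3].

In batch reinforcement learning (batch RL), the hypothesis has $H$ parts $f_1,\dots,f_H$, and $f_h$ is fitted on a sample $Z_h$ of transitions. Liu [4] proposed to measure the parts separately, through $I(f_h;Z_h)$ or its conditional analogue. This would allow each regression to be audited alone. However, the Bellman residual at step $h$ involves both $f_h$ and $f_{h+1}$, and two variables can each be independent of the data while the pair is not. We therefore ask: *what do small training loss and small per-step information imply about the learned policy?*

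The answer has three parts.

1. Per-step information controls an optimal-transport relaxation of the Bellman loss, and this is tight (Section 3). The generalization gap of the loss itself can be of order $H^2$ at zero information. In particular, Theorems 5, 6 and 8 of [4] do not hold as stated.
2. The learned values can nevertheless be certified (Section 4). In policy evaluation the bound is polynomial in $H$. In control, squared error at step $h$ is weighted by $A^{h-1}$.
3. The bound for control is optimal up to universal constants, simultaneously in $A$, $H$, $C$ and the training loss (Section 5).

For example, take two actions, $C=4$, $H=100$ and $10^{20}$ samples per step. A learner can have zero training loss, total per-step information below $10^{-9}$ nats, and expected suboptimality at least $H/36$. Related work is discussed in Appendix A.

## 2. Preliminaries

### 2.1. Batch Reinforcement Learning

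We consider an episodic Markov decision process (MDP) with horizon $H\ge2$, finite state sets $\mathcal S_h$, a set $\mathcal A$ of $A\ge2$ actions, transitions $P_h$, rewards $r_h(s,a)\in[0,1]$ and initial distribution $d_1$. The optimal value functions are $Q_h^*$ and $V_h^*$. The law of $s_h$, or of $(s_h,a_h)$, under a Markov policy $\pi$ is $d_h^\pi$.

The dataset $Z=(Z_1,\dots,Z_H)$ has independent parts. Each $Z_h$ consists of $n$ independent transitions $z=(s,a,r,s')\sim\mathcal D_h$, where $(s,a)\sim\mu_h$, $r=r_h(s,a)$ and $s'\sim P_h(\cdot|s,a)$.

A *learner* is a randomized map from $Z$ to functions $f_h:\mathcal S_h\times\mathcal A\to[0,H]$ and a deterministic policy $\pi_f$ that is greedy for them. The learner may break ties as it wishes. Put $f_{H+1}=0$, $V_{f_h}(s)=\max_a f_h(s,a)$, and

$$\ell_h=\frac1n\sum_{z\in Z_h}\big(f_h(s,a)-r-V_{f_{h+1}}(s')\big)^2,\qquad L(f,Z)=\frac1H\sum_{h=1}^H\ell_h .$$

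The population version of the training loss $L(f,Z)$ is $L(f,\mathcal D)$. The suboptimality is $\mathrm{Sub}(f)=\mathbb E_{s\sim d_1}[V_1^*(s)-V_1^{\pi_f}(s)]$.

**Definition 1** (Concentrability). *The data have concentrability $C$ if $d_h^\pi(s,a)\le C\mu_h(s,a)$ for all $\pi,h,s,a$.*

With $\bar d_h(s)=\max_\pi d_h^\pi(s)$, this gives

$$\bar d_h(s)\le C\mu_h(s,a)\ \text{ for all }a,\qquad \sum_s\bar d_h(s)\le C/A. \tag{1}$$

In particular $C\ge A$. Throughout,

$$\kappa=\min\{H,\lfloor\log_AC\rfloor\}\ge1 .$$

The usual route to a guarantee is to bound the population loss and then apply the inequality [5]

$$\mathrm{Sub}(f)\le2H\sqrt{C\,L(f,\mathcal D)}. \tag{2}$$

### 2.2. Per-Step Information

As in [3], regard $Z_h$ as selected from a supersample $\tilde Z_h=(z_{i,0},z_{i,1})_{i\le n}$ of $2n$ independent transitions. The selection is $z_i=z_{i,U_i}$, where the $U_i$ are independent fair bits.

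**Definition 2** (Per-step information). *For a part $W$ of the output, let $J(W;Z_h)=\min\{I(W;Z_h),\,4I(W;U|\tilde Z_h)\}$. Set*

$$\gamma_h=\sqrt{J(f_h;Z_h)/n}+\sqrt{J(f_{h+1};Z_h)/n}.$$

A learner is *backward* if it computes each $f_h$ from $Z_h,\dots,Z_H$ and its own randomness, as fitted Q-iteration does. The second term of $\gamma_h$ then vanishes.

The following lemma is a Hellinger form of the standard individual-sample argument; compare [6,7].

**Lemma 1.** *Let $T$ be an independent uniform index in $[n]$. Let $\mathsf P$ be the law of $(W,z_T)$, let $\mathsf Q=\mathrm{Law}(W)\otimes\mathcal D_h$, and let $t=\sqrt{J(W;Z_h)/n}$. Then $\mathrm{TV}(\mathsf P,\mathsf Q)\le t$, and every function $\phi$ with $|\phi|\le M$ satisfies*

$$\big|\,\|\phi\|_{L^2(\mathsf P)}-\|\phi\|_{L^2(\mathsf Q)}\big|\le Mt .$$

**Proof.** Let $\mathrm{Hel}(\mathsf P,\mathsf Q)=\|\sqrt{d\mathsf P}-\sqrt{d\mathsf Q}\|_2$. Recall that $\mathrm{TV}\le \mathrm{Hel}$ and $\mathrm{Hel}^2\le\mathrm{KL}$. By the triangle inequality for $\phi\sqrt{d\mathsf P}$ and $\phi\sqrt{d\mathsf Q}$, it suffices to show $\mathrm{Hel}(\mathsf P,\mathsf Q)\le t$.

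Let $\mathsf P_i$ be the law of $(W,z_i)$. Since the $z_i$ are independent,

$$\sum_i\mathrm{Hel}^2(\mathsf P_i,\mathsf Q)\le\sum_iI(W;z_i)\le I(W;Z_h).$$

The pair $(W,z_{i,0})$ has law $\mathsf P_i$ given $U_i=0$, and law $\mathsf Q$ given $U_i=1$. With $\mathsf M=(\mathsf P_i+\mathsf Q)/2$,

$$I(W,z_{i,0};U_i)=\tfrac12\mathrm{KL}(\mathsf P_i\|\mathsf M)+\tfrac12\mathrm{KL}(\mathsf Q\|\mathsf M)\ge\tfrac14\mathrm{Hel}^2(\mathsf P_i,\mathsf Q).$$

The left sides sum to at most $I(W,\tilde Z_h;U)=I(W;U|\tilde Z_h)$. Convexity of $\mathrm{Hel}^2$ completes the proof. □

Taking $W=(f_h,f_{h+1})$ shows that the information of the *pair* controls the population loss, so that (2) applies. From now on, only the quantities $\gamma_h$ are available.

## 3. Generalization Bounds via Per-Step Information

Per-step information constrains the law of a prediction and the law of its target. It leaves their coupling free, which suggests the following definition.

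**Definition 3** (Transport loss). *For a random sequence $g=(g_1,\dots,g_H)$ of functions with values in $[0,H]$, let*

$$\mathcal W_h(g)=\mathbb E_{z\sim\mathcal D_h}\,W_2^2\Big(\mathrm{Law}\big(g_h(s,a)\big),\ \mathrm{Law}\big(r+V_{g_{h+1}}(s')\big)\Big),$$

*where $W_2$ is the quadratic Wasserstein distance and the laws are taken with $z$ fixed.*

**Theorem 1.** *Every learner satisfies $\mathcal W_h(f)\le\mathbb E\ell_h+4H^2\gamma_h$.*

**Proof.** Condition on $z_T=z$, and let $X=f_h(s,a)$ and $Y=r+V_{f_{h+1}}(s')$. Couple $X$ and $Y$ maximally to variables $X'$ and $Y'$ that have the two laws in Definition 3. Then

$$(X'-Y')^2\le(X-Y)^2+4H^2\big(\mathbf 1[X'\ne X]+\mathbf 1[Y'\ne Y]\big).$$

Take expectations, also over $z$. The left side is at least $\mathcal W_h(f)$. By Lemma 1, the two probabilities on the right sum to at most $\gamma_h$. □

Every transport loss can be attained as a training loss at zero information. For an MDP $\mathcal M$, let $\mathcal M^N$ consist of $N$ disjoint copies of $\mathcal M$. The copy is chosen uniformly, both in the initial distribution and in each $\mu_h$. This preserves concentrability.

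**Theorem 2.** *Let $g$ be a random sequence on $\mathcal M$ that takes finitely many values. For all $n$ and $N$, there is a backward learner on $\mathcal M^N$ such that:*

*(i) given $Z$, each $f_h$ consists of $N$ independent copies of $g_h$, so $I(f_h;Z)=0$;*

*(ii) $\mathbb E\ell_h\le\mathcal W_h(g)+4H^2n/N$;*

*(iii) given $Z$, on every copy that contains no sample, $f$ has the law of $g$.*

**Proof.** We treat the copies independently. Write $f_h^j$ for the restriction of $f_h$ to copy $j$, and draw it for $h=H,\dots,1$ as follows.

- If copy $j$ contains no sample from $Z_h,\dots,Z_H$, use the conditional law of $g_h$ given $(g_{h+1},\dots,g_H)=(f^j_{h+1},\dots,f^j_H)$.
- If it contains a sample from $Z_h$, let $(s,a,r,s')$ be the first one. Take an optimal coupling of $g_h(s,a)$ and $r+V_{g_{h+1}}(s')$. Extend it to a coupling of $g_h$ and $g_{h+1}$ by drawing each function conditionally on its scalar. Draw $f_h^j$ from this coupling, given that the second function equals $f_{h+1}^j$.
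- Otherwise, draw $f_h^j$ afresh from the law of $g_h$.

By backward induction, $f_h^j$ has the law of $g_h$ given $Z$. This proves (i), and the first rule proves (iii).

A given sample of $Z_h$ fails to be the first in its copy with probability at most $n/N$. When it is the first, its expected loss is the optimal transport cost. This proves (ii). □

Here $f_{h+1}$ acts as a one-time pad [8] that hides the dependence of $f_h$ on $Z_h$.

**Corollary 1.** *For every $n$ and $\zeta>0$, there are an MDP and a backward learner with $I(f_h;Z)=0$ for all $h$ and*

$$\mathbb E[L(f,\mathcal D)-L(f,Z)]\ge(H^2-1)/6-\zeta .$$

**Proof.** Take one state per step and zero rewards. With $k=H-h+1$ and independent fair bits $\xi_h$, let $g_h\equiv k\xi_h$. Coupling consecutive bits to be equal shows that $\mathcal W_h(g)\le1/2$. The expected population loss of $g$ at step $h$ is $(k^2-k+1)/2$. The average of $k(k-1)/2$ over $k\in[H]$ is $(H^2-1)/6$. Apply Theorem 2 with $N$ large. □

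All the information terms in Theorems 5, 6 and 8 of [4] vanish for this learner, so those statements fail. Their proofs treat $\ell_h$ as a function of $f_h$ and $Z_h$ alone.

## 4. Suboptimality Bounds for Batch RL

Corollary 1 closes the route through (2). Instead, we compare each $f_h$ with the fixed function $Q_h^*$, so that every quantity moved between the sample and the population involves a single learned function.

Write $e_h=f_h-Q_h^*$ and $v_h=V_{f_h}-V_h^*$, with $v_{H+1}=0$. Let $B$ bound both $|f_h(s,a)-r-V_{h+1}^*(s')|$ and $|v_{h+1}(s')|$, for all possible outputs, all $h$, and all $z$ in the support of $\mathcal D_h$. One can always take $B=H$. Set

$$\eta_h=\sqrt{\mathbb E\ell_h}+B\gamma_h .$$

For a deterministic finite measure $\nu$ and a random function $\phi$, let $\|\phi\|_\nu^2=\mathbb E\sum_x\nu(x)\phi(x)^2$. If $\nu$ is a measure on state–action pairs, $\nu P_h$ is the induced measure on next states. Finally, $x_\pm=\max\{\pm x,0\}$.

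**Lemma 2** (One step). *Let $\chi(x)$ be $x_+$, $x_-$ or $|x|$. If $\nu\le K\mu_h$, then*

$$\|\chi(e_h)\|_\nu\le\|\chi(v_{h+1})\|_{\nu P_h}+\sqrt K\,\eta_h .$$

**Proof.** Let $\omega=d\nu/d\mu_h\le K$, and define

$$\phi(f_h,z)=\sqrt{\omega(s,a)}\;\chi\big(f_h(s,a)-r-V_{h+1}^*(s')\big),\qquad\psi(f_{h+1},z)=\sqrt{\omega(s,a)}\;\chi\big(v_{h+1}(s')\big).$$

Both take values in $[0,\sqrt KB]$. Since $\chi$ is 1-Lipschitz,

$$\phi\le\psi+\sqrt K\,|f_h(s,a)-r-V_{f_{h+1}}(s')|.$$

At $z=z_T$, the $L^2$ norm of $\phi$ is therefore at most that of $\psi$ plus $\sqrt{K\,\mathbb E\ell_h}$.

Apply Lemma 1 to $\phi$ with $W=f_h$, and to $\psi$ with $W=f_{h+1}$. This replaces $z_T$ by a fresh transition at total cost $\sqrt KB\gamma_h$. For a fresh transition, the norm of $\psi$ equals $\|\chi(v_{h+1})\|_{\nu P_h}$. The norm of $\phi$ is at least $\|\chi(e_h)\|_\nu$, because $\chi^2$ is convex and $\mathbb E[r+V_{h+1}^*(s')\,|\,s,a]=Q_h^*(s,a)$. □

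For policy evaluation, this lemma is enough.

**Theorem 3** (Evaluation). *Fix a policy $\pi$ with $d_h^\pi\le C_\pi\mu_h$ for all $h$. In the definitions of $\ell_h,e_h,v_h$ and $B$, replace $V_{f_h}(s)$ by $\sum_a\pi_h(a|s)f_h(s,a)$ and $(Q^*,V^*)$ by $(Q^\pi,V^\pi)$. Then every learner satisfies*

$$\|v_1\|_{d_1}\le\sqrt{C_\pi}\sum_h\eta_h\le H\sqrt{C_\pi\,\mathbb EL(f,Z)}+B\sqrt{C_\pi}\sum_h\gamma_h .$$

**Proof.** The proof of Lemma 2 is unchanged by these replacements. Together with Jensen's inequality, it gives

$$\|v_h\|_{d_h^\pi}\le\|e_h\|_{d_h^\pi}\le\|v_{h+1}\|_{d_{h+1}^\pi}+\sqrt{C_\pi}\,\eta_h.$$

Sum over $h$ and apply the Cauchy–Schwarz inequality. □

In control, an overestimate of any action can pass through the maximum. We need weights that follow all actions at once and also cover the data-dependent policy $\pi_f$. For a measure $w$ on states, let $w\otimes\mathbf 1$ give mass $w(s)$ to each pair $(s,a)$. Put

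$$\sigma_h=A^{h-1}d_h^{\rm unif},\qquad c_0=\sum_{t\ge0}2^{-t/2}<3.5,$$

where $d_h^{\rm unif}$ is the state distribution of the uniform policy. Note that $d_h^\pi(s)\le\sigma_h(s)$ for every $\pi$.

**Lemma 3** (Weights). *Under concentrability $C$, there are measures $w_h$ on $\mathcal S_h$ such that, with $0/0=0$:*

*(i) $(w_h\otimes\mathbf 1)P_h\le w_{h+1}$ for $h<H$;*

*(ii) $w_h\otimes\mathbf 1\le\frac92CA^{h-1}\mu_h$;*

*(iii) $\sum_h\sum_sd_h^\pi(s)^2/w_h(s)\le\frac92\kappa$ for every policy $\pi$.*

**Proof.** We first construct a policy cover in the sense of [9]. Let $\rho_h$ maximize $\sum_s\bar d_h(s)\log\rho(s)$ over the convex hull of the state distributions $d_h^\pi$, where the sum runs over reachable states. The derivative in the direction $d_h^\pi-\rho_h$ is nonpositive. Hence, by (1),

$$\sum_s\frac{d_h^\pi(s)^2}{\rho_h(s)}\le\sum_s\frac{\bar d_h(s)\,d_h^\pi(s)}{\rho_h(s)}\le\sum_s\bar d_h(s)\le\frac CA. \tag{3}$$

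Set $w_1=d_1$ and

$$w_h=(w_{h-1}\otimes\mathbf 1)P_{h-1}+\mathbf 1[h>\kappa]\;A^{h-1}\,2^{-(h-\kappa-1)/2}\,\rho_h .$$

Property (i) is immediate. By induction, $w_h$ is a nonnegative combination of distributions $d_h^\pi$, with total mass at most $(1+c_0)A^{h-1}$. Thus (1) gives (ii).

For $h\le\kappa$, we have $w_h=\sigma_h\ge d_h^\pi$, so step $h$ contributes at most 1 to (iii). If a step $h=\kappa+1+t$ with $t\ge0$ exists, then $\kappa=\lfloor\log_AC\rfloor$ and $C/A\le A^\kappa$. By (3), this step contributes at most $A^{-t}2^{t/2}\le2^{-t/2}$. The total is at most $\kappa+c_0\le\frac92\kappa$. □

**Theorem 4** (Control). *Under concentrability $C$, every learner satisfies*

$$\mathbb E\,\mathrm{Sub}(f)\le8\sqrt{\kappa C}\,\sum_{h=1}^HA^{(h-1)/2}\Big(\sqrt{\mathbb E\ell_h}+B\gamma_h\Big).$$

**Proof.** Let $b_h=\sqrt{CA^{h-1}}\,\eta_h$. For a state $s$ at step $h$, let $\hat a$ be the action of $\pi_f$, and set

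$$\Delta_h(s)=V_h^*(s)-Q_h^*(s,\hat a),\qquad\Delta_h'=\big(\Delta_h-(v_h)_-\big)_+ .$$

The performance difference identity [10] gives

$$\mathrm{Sub}(f)=\sum_{h,s}d_h^{\pi_f}(s)\Delta_h(s)\le\sum_{h,s}d_h^{\pi_f}(s)\Delta_h'(s)+\sum_{h,s}d_h^{\pi_f}(s)\,(v_h(s))_- . \tag{4}$$

*Overestimation.* We have $e_h(s,\hat a)=v_h(s)+\Delta_h(s)$ and $\Delta_h\ge0$. Considering the two signs of $v_h(s)$ separately, we obtain

$$(v_h(s))_+^2+\Delta_h'(s)^2\le(e_h(s,\hat a))_+^2\le\sum_a(e_h(s,a))_+^2 .$$

Let $x_h=\|(v_h)_+\|_{w_h}$ and $y_h=\|\Delta_h'\|_{w_h}$, with $x_{H+1}=0$. Lemma 2 and Lemma 3(i),(ii) give

$$\sqrt{x_h^2+y_h^2}\le x_{h+1}+\sqrt{9/2}\;b_h .$$

Put $S_h=(x_h^2+\sum_{k\ge h}y_k^2)^{1/2}$. The triangle inequality in $\mathbb R^2$ yields $S_h\le S_{h+1}+\sqrt{9/2}\,b_h$, and $S_{H+1}=0$. By the Cauchy–Schwarz inequality and Lemma 3(iii), the first sum on the right of (4) has expectation at most

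$$\sqrt{9\kappa/2}\;S_1\le\tfrac92\sqrt\kappa\sum_hb_h .$$

*Underestimation.* If $a^*$ is optimal at $s$, then $(v_h(s))_-\le(e_h(s,a^*))_-$. Fix $j$, and let $\pi$ be uniform before step $j$ and optimal from step $j$ on. Apply Lemma 2 for $h=j,\dots,H$, with $\nu=A^{j-1}d_h^\pi$ and $K=CA^{j-1}$. Since $d_j^{\pi_f}\le\sigma_j$, this gives

$$\mathbb E\sum_sd_j^{\pi_f}(s)\,(v_j(s))_-\le\|(v_j)_-\|_{\sigma_j}\le\sqrt{CA^{j-1}}\sum_{h\ge j}\eta_h .$$

Summing over $j$ bounds the expectation of the last sum in (4) by $c_0\sum_hb_h$. The theorem follows from $\frac92\sqrt\kappa+c_0\le8\sqrt\kappa$. □

The weights do not depend on the data, so the argument also gives a bound in terms of the observed loss. Let $I_\alpha(X;Y)=\min_{Q_Y}D_\alpha(P_{XY}\|P_X\otimes Q_Y)$ be Sibson's $\alpha$-mutual information, where $D_\alpha$ is the Rényi divergence.

**Theorem 5** (High probability). *Assume concentrability $C$. Let $\alpha>1$, $\delta\in(0,1)$, and*

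$$t_h^2=\frac1n\Big(\max_{k\in\{h,h+1\}}I_\alpha(Z_h;f_k)+\log2+\frac\alpha{\alpha-1}\log\frac{4H^2}\delta\Big).$$

*With probability at least $1-\delta$,*

$$\mathrm{Sub}(f)\le8\sqrt{\kappa C}\sum_hA^{(h-1)/2}\big(\sqrt{\ell_h}+2Bt_h\big).$$

**Proof.** The proof of Theorem 4 invokes Lemma 2 at most $2H^2$ times. It therefore involves at most $4H^2$ functions $\phi(W,z)\in[0,M]$, where $W\in\{f_h,f_{h+1}\}$ and $M=\sqrt KB$.

Fix one of them and a value of $W$. Apply Hoeffding's relative-entropy bound [11] to $\phi^2/M^2$, and use $\mathrm{kl}(p\|q)\ge(\sqrt p-\sqrt q)^2$. The empirical and population $L^2$ norms of $\phi$ differ by more than $Mt_h$ with probability at most $2e^{-nt_h^2}$. By [12], every event $E$ satisfies

$$\mathbb P\big((Z_h,W)\in E\big)\le\Big(e^{I_\alpha(Z_h;W)}\sup_w\mathbb P\big((Z_h,w)\in E\big)\Big)^{(\alpha-1)/\alpha}.$$

For the learned $W$, each deviation thus has probability at most $\delta/(4H^2)$.

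When none occurs, the required instances of Lemma 2 hold for the realized $f$, with no expectation in the norms and with $\sqrt{\ell_h}+2Bt_h$ in place of $\eta_h$. The rest of the proof of Theorem 4 applies unchanged. □

## 5. Matching Lower Bounds

Suppose that each action at a state is overestimated with probability $p$. If these events are disjoint, the state value is overestimated with probability $Ap$. This is the extremal dependence of Lai and Robbins [13]. By Theorem 2, a learner can pass the larger probability to the preceding step at arbitrarily small cost in training loss, which explains the factor $A^{H-1}$.

To obtain the factor $\kappa$ as well, we make the greedy policy take order $\kappa$ wrong actions along one trajectory.

**Lemma 4.** *Let $C\ge2A$, $m=\lceil\kappa/4\rceil$ and $0<u\le H/(3m)$. There are a deterministic MDP with concentrability $C$ and a finitely valued random sequence $g$, with a greedy policy $\pi_g$, such that $0\le g_h-Q_h^*\le u$, $g_h\le2H/3$, and*

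$$\mathcal W_h(g)=0\ \ (h<H),\qquad\mathcal W_H(g)=\frac{mu^2}{CA^{H-1}},\qquad\mathbb E\,\mathrm{Sub}(g)\ge\frac{(m+1)u}{12}.$$

**Proof.** *The MDP.* Let $\tau=2m-1$. Then $\tau\le(\kappa+1)/2$, so $A^\tau\le C$ and $H-\tau\ge\lfloor H/2\rfloor\ge H/3$.

Fix $G\subset\mathcal A$ of size $\lfloor A/2\rfloor$, and let $\beta=|G|/A\in[\frac13,\frac12]$. Let $q$ be the least positive integer with $\beta^q\le1/m$. Then $\beta^q\ge1/(3m)$.

At a step $h\le\tau$, the state is the word $a_1\cdots a_{h-1}$ of past actions. It is *safe* if $a_m\cdots a_{h-1}$ contains $q$ consecutive letters from $G$. An action is a *trap* if $m\le h\le\tau$, the state is not safe, and the action lies outside $G$.

Let $k\in\{0,\dots,m\}$ be the number of traps taken through step $\tau$. At steps $\tau<h<H$, the state is $k$. At step $H$, there is a single state. The reward is $u(m-k)/(H-\tau)\in[0,1]$ at each of the steps $\tau,\dots,H-1$, and zero at all other steps.

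The return is $u(m-k)$, and every state has an action that is not a trap. Hence $V_h^*-Q_h^*$ equals $u$ at traps and zero elsewhere.

Each step has at most $\max\{A^\tau,(m+1)A\}\le C$ state–action pairs. Here we use $C\ge2A$ if $m=1$, and $(m+1)A\le A^{\tau}$ if $m\ge2$. Give each pair $\mu_h$-mass $1/C$. Put the remaining mass on an extra unreachable absorbing state, where rewards and $g$ are zero. Concentrability $C$ follows.

*The law of each $g_h$.* Let $p=mA^{-H}$. For a state $x$ at step $h\ge m$, let $p_h(x)$ be $p$ times the number of trap-free action sequences $a_h\cdots a_H$ from $x$, and put $p_{H+1}=p$. Writing $xa$ for the successor state, we have

$$p_h(x)=\sum_{a\text{ not a trap}}p_{h+1}(xa). \tag{5}$$

A sequence is trap-free whenever its first $\min\{q,H-h+1\}$ actions lie in $G$. The fraction of trap-free sequences is therefore between $1/(3m)$ and 1, and

$$\tfrac13A^{1-h}\le p_h(x)\le mA^{1-h}. \tag{6}$$

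For $m\le h\le H$, it follows that $\sum_ap_{h+1}(xa)\le m2^{1-m}\le1$. We may thus mark at most one action at $x$, marking $a$ with probability $p_{h+1}(xa)$. Set

$$g_h(x,a)=Q_h^*(x,a)+u\,\mathbf 1[a\text{ is marked at }x].$$

A marked action always maximizes $g_h(x,\cdot)$. It raises the maximum by $u$ unless it is a trap, in which case the maximum is unchanged. By (5), $(V_{g_h}(x)-V_h^*(x))/u$ is Bernoulli with parameter $p_h(x)$.

The number $p_m(x)$ does not depend on $x$. For $h<m$, set $g_h=Q_h^*+u\xi$, where $\xi$ is one Bernoulli variable with this parameter.

For every $h<H$, the variables $g_h(x,a)$ and $r_h(x,a)+V_{g_{h+1}}(xa)$ now have the same law. Hence $\mathcal W_h(g)=0$. At the last step, $\mathcal W_H(g)=(A/C)\,pu^2$. Also $g_h\le(m+1)u\le2H/3$.

*The joint law.* Take an event $E$ of probability $1/3$ and an independent uniform word $X\in\mathcal A^\tau$. On $E$, mark $X_h$ at the state $X_1\cdots X_{h-1}$, for each $m\le h\le\tau$.

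For a fixed state $x$ at step $h$, this rule assigns probability $A^{-h}/3$ to each mark $a$. By (6), that is at most $p_{h+1}(xa)$. On the complement of $E\cap\{X_1\cdots X_{h-1}=x\}$, assign the remaining probabilities $p_{h+1}(xa)-A^{-h}/3$. This is possible because they sum to at most $1-A^{1-h}/3$. The marks at later steps and $\xi$ are drawn independently.

Let $\pi_g$ play $X_h$ at steps $h<m$, where all actions tie. At later steps it plays the marked action if there is one, and any greedy action otherwise. On $E$, it follows $X$.

For $0\le j<m$, the state reached by $X$ at step $m+j$ is safe with probability at most $j\beta^q\le j/m$. Independently, $X_{m+j}\notin G$ with probability at least $1/2$. Therefore

$$\mathbb E\,\mathrm{Sub}(g)\ge\frac u3\sum_{j=0}^{m-1}\frac12\Big(1-\frac jm\Big)=\frac{(m+1)u}{12}.\qquad\square$$

We can now determine the worst case at zero information.

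**Theorem 6.** *Fix $A,H\ge2$, $C\ge2A$, $n\ge1$ and $\epsilon\ge0$. Let $R(\epsilon)$ be the supremum of $\mathbb E\,\mathrm{Sub}(f)$ over all MDPs and data distributions with these parameters, and all learners with*

$$I(f_h;Z)=0\ \text{ for every }h,\qquad\mathbb EL(f,Z)\le\epsilon .$$

*Then*

$$\frac{\Phi}{36}\le R(\epsilon)\le12\,\Phi,\qquad\text{where }\ \Phi=\min\Big\{H,\sqrt{\kappa HCA^{H-1}\epsilon}\Big\}.$$

*For $\epsilon>0$, the lower bound holds with deterministic transitions, a backward learner and unique greedy actions.*

**Proof.** All $\gamma_h$ vanish. The upper bound follows from $\mathrm{Sub}(f)\le H$, Theorem 4, and

$$\sum_hA^{(h-1)/2}\sqrt{\mathbb E\ell_h}\le\sqrt{2A^{H-1}\cdot H\epsilon}.$$

For the lower bound, assume $\epsilon>0$ and apply Lemma 4 with

$$u=\min\Big\{\frac H{3m},\ \sqrt{\frac{HCA^{H-1}\epsilon}{2m}}\Big\}.$$

Then $\frac1H\sum_h\mathcal W_h(g)\le\epsilon/2$. Since $m\ge\kappa/4$, we also have $\mathbb E\,\mathrm{Sub}(g)>mu/12\ge\Phi/36$.

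Add a small positive constant to $g_h$ at the actions chosen by $\pi_g$. This makes $\pi_g$ the unique greedy policy and keeps the average transport loss below $\epsilon$. Now apply Theorem 2. Suboptimality on $\mathcal M^N$ is the average of the suboptimalities on the copies, so

$$\mathbb E\,\mathrm{Sub}(f)\ge(1-nH/N)\,\mathbb E\,\mathrm{Sub}(g).$$

For large $N$, this exceeds $\Phi/36$ and $\mathbb EL(f,Z)\le\epsilon$. □

The small training loss in this example can be exchanged for a small amount of information.

**Theorem 7** (Interpolation). *For all $A,H\ge2$, $C\ge2A$ and $n\ge1$, there are an MDP with deterministic transitions and concentrability $C$, and a learner with $B\le4H/(3\kappa)$, such that*

$$L(f,Z)=0\ \text{ almost surely},\qquad\sum_hI(f_h;Z)\le\frac{3\kappa n}{CA^{H-1}},\qquad\mathbb E\,\mathrm{Sub}(f)\ge\frac H{36}.$$

**Proof.** Use Lemma 4 with $u=H/(3m)$, and work on $\mathcal M^N$. Let $\Omega$ be the event that the $nH$ samples lie in distinct copies. Its probability tends to 1 as $N\to\infty$. Outside $\Omega$, output $Q^*$. On $\Omega$, treat the copies independently:

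- On a copy with no sample, draw $(g,\pi_g)$.
- On a copy whose sample is at a reachable pair $(x,a)$ of step $H$, draw $f_H$ from the law of $g_H$ conditioned on $g_H(x,a)=0$. Draw every other $f_h$ from the law of $g_h$.
- On the remaining copies, use the construction of Theorem 2.

All sampled residuals vanish, and one can take $B=u$. For large $N$, the expected suboptimality is at least $mu/12=H/36$.

On $\Omega$, the law of $f_h$ given $Z$ is the same product law for every $Z$ if $h<H$. For $h=H$, each conditioning adds $\log\frac1{1-p}$ to the relative entropy from the product law. This is at most $2p$, since $p=mA^{-H}\le1/2$. The expected number of conditionings is at most $nA/C$. Hence

$$\sum_hI(f_h;Z)=\sum_h\big(I(f_h;\mathbf 1_\Omega)+I(f_h;Z\,|\,\mathbf 1_\Omega)\big)\le o(1)+\frac{2mn}{CA^{H-1}}$$

as $N\to\infty$. Since $m\le\kappa$, the claim follows. □

For this learner, $\gamma_h\le2\sqrt{3\kappa/(CA^{H-1})}$, so the right side of Theorem 4 is $O(H)$. The information term of that theorem therefore cannot be scaled down by more than a universal constant.

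Theorems 3–5 allow stochastic transitions, but the training loss then includes the variance of the targets. The standard correction [4,5] draws a second next state $\tilde s'$ and subtracts $\frac12(V_{f_{h+1}}(s')-V_{f_{h+1}}(\tilde s'))^2$ from each squared residual. Call the resulting loss $L_{\rm DS}$. It admits no analogue of Theorem 6, with any finite coefficient.

**Proposition 1** (Double sampling). *For every $n$, there are an MDP with $H=2$ and $A=C=8$, and a backward learner with $I(f_1;Z)=I(f_2;Z)=0$, such that $\mathbb EL_{\rm DS}<0$ and $\mathrm{Sub}(f)=1/3$.*

**Proof.** Each step has $N$ states. The initial distribution, the transitions and both $\mu_h$ are uniform. Let $r_1(s,a)=\frac13\mathbf 1[a=1]$ and $r_2=0$.

Independently at each state, let $f_2$ be zero with probability $1/2$, and otherwise the indicator of a uniform action. The values $V_{f_2}(s)$ are independent fair bits, and the expected loss at step 2 is $1/16$.

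Let $f_1(s,a)=\frac13\mathbf 1[a=2]+Y(s)$. If the $n$ states in $Z_1$ are distinct and so are its $2n$ next states, set $Y(s)=\frac12(V_{f_2}(s')+V_{f_2}(\tilde s'))$ at each sampled state. In every other case, let $Y(s)$ be the average of two fresh fair bits. Given $Z$, the $Y(s)$ are always independent with the same fixed law. Thus $f_1$ is independent of $Z$.

As $N\to\infty$, the expected loss at step 1 tends to $\frac1{36}+\frac18-\frac14$, so $\mathbb EL_{\rm DS}\to-5/288$. The greedy policy always plays action 2 first and loses $1/3$. □

## 6. Discussion

At zero information and training loss $\epsilon$, the guarantee depends on what is measured and on the task.

| Independent of the data | Task | Guarantee |
|---|---|---|
| Each pair $(f_h,f_{h+1})$ | Control | $O(H\sqrt{C\epsilon})$, by (2) |
| Each $f_h$ | Evaluation | $O(H\sqrt{C_\pi\epsilon})$ |
| Each $f_h$ | Control, $C\ge 2A$ | $\Theta\big(\min\{H,\sqrt{\kappa HCA^{H-1}\epsilon}\}\big)$ |

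Some guarantee survives because $f_{H+1}=0$ is not random, so any randomness that hides overfitting must first be paid for in training loss or in information. Averaging over actions cannot amplify that randomness, whereas maximizing can multiply its probability by $A$ at every step.

The lower bounds concern certificates that are valid for all learners. They use large state spaces and randomized learners adapted to the MDP, and they do not show that a practical algorithm behaves this way. Whether fitted Q-iteration with common interpolating regressors shows the same amplification is open. In view of Proposition 1, it would also be useful to know which losses yield vanishing per-step certificates under noisy transitions.

## Appendix A. Related Work

### Appendix A.1. Batch Reinforcement Learning

Polynomial guarantees under concentrability are usually proved through the complexity of a function class [5,14,15]. Exponential or state-dependent lower bounds are known under realizability assumptions, for all algorithms [16–18] and for Bellman backup algorithms [19]. Those in [16–18] apply to policy evaluation as well, whereas the obstruction found here is absent in evaluation. Fujimoto et al. [20] showed that zero empirical Bellman error is compatible with large value error on incomplete data, with no constraint on information.

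### Appendix A.2. Overestimation

The bias caused by maximizing noisy estimates was identified by Thrun and Schwartz [21] and motivated double Q-learning [22]. The extremal coupling for a single maximum is due to Lai and Robbins [13]. Lemma 4 iterates it along the horizon while keeping the transport loss zero at all steps but the last.

### Appendix A.3. Information-Theoretic Study of Generalization

The closest work is [4], from which we take the setting and the per-step quantities. The composition bound of [2] conditions each output on the earlier ones, and so measures joint information. The sequential CMI bounds of Futami and Fujisawa [23] measure, in each round, the information in the whole loss or the whole learner state. Neither applies when only the separate arguments of a loss are controlled.

Harutyunyan et al. [24] studied the limits of splitting the data into individual samples, while we split the hypothesis. The total-variation conclusion of Lemma 1 is known as distributional generalization [25,26]. Corollary 1 shows that this property can hold exactly for every $f_h$ and still fail for adjacent pairs.
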